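# Manipulating Conditional Approval Voting Is Σ₂ᵖ-Complete Against Electorates of Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Minisum (CMS) extends approval voting to elections in which a voter's opinion on one issue may depend on the outcome of another. Markakis and Papasotiropoulos showed that its winners can be computed efficiently when the dependencies form a graph of bounded treewidth, and they left the complexity of manipulation open. We prove that this tractability does not extend to manipulation. Deciding whether a single voter can make a given outcome the unique winner is $\Sigma_2^p$-complete. This holds even if issues are binary, every ballot conditions each issue on at most one other, and the dependencies of the other voters have treewidth two. With three alternatives per issue, it holds even if those dependencies form a forest. The same results apply to deciding whether the voter has a profitable misreport. If her ballot must keep the treewidth of the whole election at most a fixed $w\ge4$, making an outcome the unique winner is NP-complete. If her dependencies must come from a prescribed graph of constant treewidth, and domains have constant size, both problems are polynomial.

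## 1 Introduction

Groups often decide several related questions at once, and support for one decision may hinge on another. Barrot and Lang (2016) introduced conditional approval ballots to express such preferences. Their Conditional Minisum rule selects an outcome with the fewest disagreements in total. Unlike issue-by-issue approval voting, the rule is NP-hard to compute, and a voter can gain by lying.

Markakis and Papasotiropoulos (2022) addressed the first drawback. When each issue depends on at most one other in every ballot, they compute winners in polynomial time, provided that the union of all dependencies has bounded treewidth. They also prove NP-hardness for several forms of control by an outside agent. The complexity of manipulation by a voter is among their open problems.

One might expect manipulation to be easy under the same restriction. The manipulator faces an electorate whose total dissatisfaction is easy to minimize, and she may cast any ballot she likes. We show that her problem is in fact complete for the second level of the polynomial hierarchy. It is thus as hard as with no restriction on treewidth at all.

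**Contribution.** We study two goals: making a given outcome the unique winner (MAN-ALL), and doing strictly better than by voting truthfully (MAN-GAIN). Their complexity depends on which dependencies the organizer lets the manipulator declare.

| Dependencies allowed to the manipulator | MAN-ALL | MAN-GAIN |
|---|---|---|
| Edges of a prescribed graph of constant treewidth (Theorem 1) | P | P |
| Any that keep the treewidth at most a fixed $w\ge4$ (Theorem 3) | NP-complete | NP-hard |
| Any (Theorem 2) | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |

*Table 1: Results for binary issues and ballots of in-degree at most one. In all hardness results, the dependencies of the other voters have treewidth at most two.*

Section 3 contains the tractable cases and Section 4 the lower bounds. In the second row of the table, winners are easy to compute in every admissible election, yet manipulation is hard. The third row also holds on forests with three alternatives per issue. For MAN-ALL, it extends to every fixed coalition size and in-degree bound, at a larger constant treewidth.

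The main obstacle is that a graph of treewidth two cannot hold the incidence structure of a hard formula. We encode that structure in the lengths of paths and the sizes of majorities, in such a way that every successful ballot has to assemble it. The electorate can therefore force the manipulator to create any prescribed graph as a minor (Corollary 1).

**Related Work.** Computational hardness as a barrier to manipulation goes back to Bartholdi, Tovey, and Trick (1989). For approval-based committee elections, see Meir, Procaccia, Rosenschein, and Zohar (2008) and Yang (2023). Amanatidis, Lampis, Markakis, and Papasotiropoulos (2024) give further lower bounds and tractable restrictions for CMS, concerning winner determination.

Strategic problems that are $\Sigma_2^p$-complete are known for Kemeny judgment aggregation (de Haan, 2017) and for control of Kemeny, Young, and Dodgson elections (Fitzsimmons, Hemaspaandra, Hoover, & Narváez, 2019). In those settings winner determination is already intractable. In ours, the truthful election is solvable in polynomial time.

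Using the sizes of components to constrain a map between simple graphs is an old idea, familiar from the 3-PARTITION reduction for subforest isomorphism (Garey & Johnson, 1979). Our algorithm for prescribed graphs uses the standard device of taking the tables of one dynamic program as the states of another.

## 2 Formal Background

Let $I$ be a set of $m$ issues, each with a finite domain of alternatives. An *outcome* assigns an alternative to every issue.

**Voting Format.** A ballot has a loopless directed *dependency graph* on $I$. We call the in-neighbors of an issue its *parents* and the out-neighbors its *children*. For each issue, the ballot has a *statement* listing the approved combinations of values for that issue and its parents. The voter's dissatisfaction $\delta(s)$ is the number of statements violated by the outcome $s$.

Except in Section 4.3, every issue has at most one parent in every ballot. The *global dependency graph* of a profile is the undirected union of its dependency graphs. The treewidth of a profile is the treewidth of this graph.

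**Voting Rule.** The winners under CMS are the outcomes of minimum total dissatisfaction. For profiles of constant treewidth, a winner can be found in polynomial time, even with weighted voters (Markakis & Papasotiropoulos, 2022, Theorem 1 and the discussion after it).

**Manipulation.** Let $P$ be the profile of the other voters and $F(s)$ their total dissatisfaction. A ballot *elects* $p$ if adding it to $P$ makes $p$ the unique winner.

> **MAN-ALL.** Given $P$ and an outcome $p$, does some ballot elect $p$?
>
> **MAN-GAIN.** Given $P$ and the manipulator's true ballot, with dissatisfaction $\delta^*$, is some ballot *profitable*? That is, does every winner it produces have smaller $\delta^*$ than every winner of the truthful election?

Both problems lie in $\Sigma_2^p$, since a guessed ballot can be evaluated with an NP oracle.

**Example 1.** There are three binary issues. Two voters approve only 1 on the first issue and are indifferent on the rest. A third voter wants $000$, and loses the first issue if she says so unconditionally. She can instead make the other two issues children of the first, approving only $\{0:0\}$ for each. Setting the first issue to 1 now costs her three disagreements, so $000$ is the unique winner.

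For MAN-ALL, only the dependency graph needs to be chosen. We describe it by a partial map $\pi$ that sends an issue to its parent. The *canonical ballot* of $\pi$ approves, in each statement, only the combination that agrees with $p$. The *deviation set* of an outcome is the set of issues on which it differs from $p$. For $S\subseteq I$, let
$$\operatorname{ext}(S)=|\{x\notin S:\pi(x)\in S\}|,\qquad \ell(S)=|\{x\in S:\pi(x)\in S\}|.$$
Thus the issues of $S$ have $\operatorname{ext}(S)+\ell(S)$ children in total.

**Lemma 1.** *If a ballot elects $p$, so does the canonical ballot with the same graph. A canonical ballot elects $p$ if and only if every outcome $s\ne p$, with deviation set $S$, satisfies*
$$F(s)-F(p)+|S|+\operatorname{ext}(S)>0. \tag{1}$$

*Proof.* A statement can distinguish $s$ from $p$ only if its issue or its parent lies in $S$. Hence $\delta(s)-\delta(p)\le |S|+\operatorname{ext}(S)$. The canonical ballot attains equality for every $s$. ∎

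We will specify electorates through their cost functions.

**Lemma 2.** *Let $f$ be a sum of integer tables with entries in unary, each depending on one issue or on two issues adjacent in a graph $G$. In polynomial time, one can build a profile whose global dependency graph is $G$ and for which $F-f$ is constant.*

*Proof.* Shift each table to make it nonnegative. For an entry of value $t$, add $t$ voters who reject exactly that value or pair of values, in one statement, and approve everything else. Any missing edge of $G$ can be declared by a voter who approves everything. ∎

## 3 Tractable Cases of Manipulation

We begin with two cases that have a closed-form answer. The first explains why the goal must concern several issues for hardness to arise.

**Proposition 1.** *Fix an issue $x$ and one of its alternatives $c$. Let $F_1$ and $F_0$ be the minima of $F$ over the outcomes with $s_x=c$ and $s_x\ne c$, respectively. Some ballot makes every winner choose $c$ if and only if $F_1-F_0<m$. This can be checked in polynomial time if $P$ has constant treewidth.*

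*Proof.* The condition is necessary because $0\le\delta\le m$. It is sufficient because the manipulator can make $x$ the parent of all other issues and let each statement be satisfied exactly when $s_x=c$. Both minima are found by winner determination after restricting the domain of $x$. ∎

**Proposition 2.** *Suppose that issues are binary and $P$ has no dependencies. Let $w_x$ be the decrease in $F$ when issue $x$ is changed from $p_x$. Then $p$ can be elected if and only if $\sum_x\max(w_x,0)\le m-1$.*

*Proof.* For necessity, apply (1) to $S=\{x:w_x>0\}$ if this set is nonempty, and use $|S|+\operatorname{ext}(S)\le m$.

For sufficiency, list the issues with $w_x>0$ first. Starting from the second position, give each of them in turn the next $w_x$ issues as children. Every parent precedes its children, so $\ell(S)<|S|$ for all nonempty $S$. Hence $|S|+\operatorname{ext}(S)>\ell(S)+\operatorname{ext}(S)\ge\sum_{x\in S}w_x$, which is (1). ∎

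Next, suppose that the organizer announces which pairs of issues may be linked.

**Theorem 1.** *Suppose that all ballots, including the manipulator's true and reported ones, may use only edges of a given graph $G$. If the treewidth $w$ of $G$ and the maximum domain size $d$ are constant, then MAN-ALL and MAN-GAIN are solvable in polynomial time.*

*Proof.* For MAN-ALL, let $\delta^*(s)$ count the issues on which $s$ differs from $p$. For a reported ballot with dissatisfaction $\delta$, put
$$\Phi(s)=(m+1)\bigl(F(s)+\delta(s)\bigr)-\delta^*(s).$$
The largest value of $\delta^*$ among the winners is $(-\min_s\Phi(s))\bmod(m+1)$. We will list all values of $\min_s\Phi(s)$ that the manipulator can achieve.

Take a nice tree decomposition of $G$ with an empty root bag, in which each edge is introduced exactly once (Cygan et al., 2015). The function $\Phi$ is a sum of edge terms and single-issue terms. We count the former when the edge is introduced and the latter when the issue is forgotten.

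A partial ballot at a node fixes the statements of all issues forgotten in its subtree. It also fixes those of a set $X$ of bag issues, each using an edge introduced in the subtree. Its *signature* consists of $X$ and a table. For each assignment to the bag, the table gives the minimum of the counted terms over the forgotten issues.

With $n$ other voters, all entries are integers of absolute value $O((n+1)m^2)$. A table has at most $d^{w+1}$ entries, so there are polynomially many signatures. Starting from the zero table at the empty leaves, we compute the attainable ones as follows.

- When an issue is introduced, extend the table.
- When an edge is introduced, each endpoint outside $X$ may choose a statement on that edge and join $X$. Add the terms of the edge.
- When an issue is forgotten, it chooses an unconditional statement if it is outside $X$. Add its terms and minimize over its value.
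- At a join, combine signatures with disjoint sets $X$ by uniting the sets and adding the tables.

The root gives the smallest worst-case $\delta^*$ that the manipulator can secure. For MAN-ALL, we test whether it is zero. For MAN-GAIN, we compare it with the smallest $\delta^*$ among the truthful winners, found by minimizing $(m+1)(F+\delta^*)+\delta^*$. ∎

## 4 Resistance of CMS to Manipulation

We now let the manipulator introduce new dependencies. All our lower bounds come from one construction.

### 4.1 Forcing the Manipulator's Dependencies

A *wiring instance* consists of the following:

- *chains* $i$ of sizes $s_i$ and *receivers* $j$ of sizes $t_j$, all positive integers in unary, with $\sum_i s_i=\sum_j t_j$;
- a set $U$ of labels, and a label $\lambda(i)\in U$ for each chain;
- a family $\mathcal E$ of pairwise disjoint sets, each containing one or two receivers;
- an integer $\kappa$ with $0\le\kappa\le|U|$.

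A *wiring* is a map $\sigma$ from receivers to chains such that $\sum_{j:\sigma(j)=i}t_j=s_i$ for every $i$. A set $C\subseteq U$ *covers* $\sigma$ if every $E\in\mathcal E$ contains a receiver $j$ with $\lambda(\sigma(j))\in C$. A wiring is *safe* if all its covers have at least $\kappa$ labels.

**Lemma 3.** *From a wiring instance, one can construct in polynomial time a profile $P$ and an outcome $p$ such that:*

*(a) If there is a safe wiring, then some ballot elects $p$.*

*(b) Every ballot that elects $p$ determines a wiring $\sigma$. If $\sigma$ is injective on $\bigcup\mathcal E$, then it is safe.*

*(c) There is a true ballot for which the profitable ballots are exactly those that elect $p$. Adding it to $P$ raises the treewidth by at most one.*

*The profile $P$ can be chosen to have binary issues and treewidth at most two. Alternatively, it can have at most three alternatives per issue and a forest as its global dependency graph.*

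The idea is that the other voters dictate how many children each issue must have. A child adds no support to its parent when both deviate together. Each receiver will need many children, of which it can afford to lose only one. The only large supplies of issues that never deviate together will be the chains.

*Proof.* We create the following issues:

- a *sink* $z$, a *root* $r$, and a *switch* $e$;
- an issue $v_u$ for each label $u$, and an issue $b_j$ for each receiver $j$;
- an issue $h_E$ for each $E\in\mathcal E$, and an issue $g_j$ for each $j\in\bigcup\mathcal E$.

Call the set of these issues $O$, and let $N=2|O|+1$. For each chain $i$ and each $1\le l\le Ns_i$, add a *guard* $y_{i,l}$ and a *token* $a_{i,l}$. Let $A$ be the set of tokens, so that $m=|O|+2|A|$. The outcome $p$ assigns 0 to every issue.

When a set $S$ of issues is understood, the name of an issue also denotes its indicator of membership in $S$. We put $y_{i,0}=0$ and call $S$ *legal* if, for all indices,
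$$z+r\le1,\qquad e\le r,\qquad v_u\le r, \tag{L1}$$
$$y_{i,1}\le\dots\le y_{i,Ns_i}\le v_{\lambda(i)},\qquad a_{i,l}\le y_{i,l}-y_{i,l-1}, \tag{L2}$$
$$h_E=e,\qquad \sum_{j\in E}g_j=h_E,\qquad g_j\le b_j. \tag{L3}$$
By (L2), a legal set contains at most one token of each chain.

Define the *allowance* of $S$ as
$$\Psi(S)=z+r+\sum_j b_j+e\Bigl(\sum_u v_u-\kappa\Bigr).$$
Define *quotas* by
$$q(b_j)=Nt_j,\qquad q(r)=1,\qquad q(z)=m-1-|A|,$$
with all other quotas zero. They sum to $m$, and we write $q(S)$ for their sum over $S$.

We want every outcome $s$ with deviation set $S$ to satisfy
$$F(s)-F(p)=\Psi(S)-|S|-q(S)+M\cdot\operatorname{pen}(s), \tag{2}$$
where $M=2m+\kappa+1$. Here $\operatorname{pen}(s)$ is a nonnegative integer, and the outcomes of penalty zero must correspond bijectively to the legal sets. We give two implementations, each realizable by Lemma 2.

*Binary issues.* Let the penalty be the sum of the following nonnegative quadratic terms:

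- $zr$;
- $x(1-x')$ for each constraint $x\le x'$ between two issues;
- $a_{i,l}(1-y_{i,l}+y_{i,l-1})$ for each token;
- $(h_E-e)^2$ and $(h_E-\sum_{j\in E}g_j)^2$ for each $E$.

Order the issues as $r,z,e$, followed by the $v_u$, the $h_E$, the $g_j$, the $b_j$, the guards of each chain from last to first, and the tokens. The earlier neighbors of every issue form a clique of size at most two. Hence the treewidth is at most two.

*A forest.* We give some issues a third alternative, and let the penalty count violations of the following conditions.

- The root has values $0,1,2$. We require that $e=1$ exactly when the root has value 2, that $z=1$ only if it has value 0, and that $v_u=1$ only if it has a nonzero value.
- The issue $h_E$ has the value 0 and one value for each $j\in E$. It must be nonzero exactly when $e=1$. We require that $g_j=1$ exactly when $h_E$ has value $j$, and that $g_j\le b_j$.
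- Guards have values $0,1,2$, except that the first guard of a chain has values $0,1$. Consecutive guards must form one of the pairs $(0,0),(0,1),(1,2),(2,2)$. A token may be 1 only if its guard has value 1. The last guard may be nonzero only if $v_{\lambda(i)}=1$.

In $\Psi$, we replace each product $ev_u$ by the indicator that the root has value 2 and $v_u=1$. This changes nothing on outcomes of penalty zero. All terms now lie on the edges of a forest.

In both implementations $\Psi\ge-\kappa$ and $|S|+q(S)\le2m$. Thus every outcome of positive penalty has $F(s)>F(p)$ and satisfies (1) automatically.

**Claim 1.** *A canonical ballot elects $p$ if and only if every issue $x$ has exactly $q(x)$ children and*
$$\ell(S)<\Psi(S)\quad\text{for every nonempty legal }S. \tag{3}$$

*Proof of Claim 1.* By (1) and (2), the ballot elects $p$ exactly when $\operatorname{ext}(S)>q(S)-\Psi(S)$ for every nonempty legal $S$. The singletons $\{z\}$, $\{r\}$, and $\{b_j\}$ are legal and have allowance 1. So every issue needs at least its quota of children. The quotas sum to $m$ and there are at most $m$ children in total, so all quotas must be met exactly. In that case $\operatorname{ext}(S)=q(S)-\ell(S)$, and the condition becomes (3). ∎

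*Proof of (a).* Let $\sigma$ be safe. Split the tokens of chain $i$ into consecutive blocks, one of size $Nt_j$ for each $j$ with $\sigma(j)=i$, and make $b_j$ the parent of its block. Make $r$ the parent of $z$, and make $z$ the parent of every remaining issue. All quotas are met. We verify (3) for a nonempty legal $S$.

If $r\notin S$, then $S$ contains only receiver issues and possibly $z$. Thus $\Psi(S)=|S|$ and $\ell(S)\le|S|-1$.

If $r\in S$, then $z\notin S$, so only tokens contribute to $\ell(S)$. Let $C=\{u:v_u\in S\}$. By (L2), each $b_j$ has at most one child in $S$, and it has none unless $\lambda(\sigma(j))\in C$. Let $f$ be the number of issues $b_j\in S$ with no child in $S$. Then
$$\Psi(S)-\ell(S)=1+f+e(|C|-\kappa).$$
This is positive if $e=0$. If $e=1$, then by (L3) every $E$ contains a receiver $j$ with $b_j\in S$. Adding to $C$ the labels $\lambda(\sigma(j))$ of the $f$ receivers counted above gives a cover. Therefore $|C|+f\ge\kappa$, and the difference is again positive.

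*Proof of (b).* By Lemma 1 we may assume that the ballot is canonical, so Claim 1 applies. Define
$$T(i,l)=\{r,\ v_{\lambda(i)},\ a_{i,l}\}\cup\{y_{i,l'}:l'\ge l\}.$$
For $i\ne i'$, the sets
$$T(i,l)\cup\{b_j\}\qquad\text{and}\qquad T(i,l)\cup T(i',l')\cup\{b_j\} \tag{4}$$
are legal and have allowance 2. By (3), $b_j$ has at most one child in each of them. It follows that at most one child of $b_j$ is a guard, and that all tokens among its children come from a single chain.

Hence the receiver issues together have at most $2|O|<N$ children that are not tokens. Each $b_j$ has at least $N$ children, so one of them is a token. Let $\sigma(j)$ be the chain of that token. For every chain $i$, counting children gives
$$N\sum_{j:\sigma(j)=i}t_j<Ns_i+N.$$
Thus $\sum_{j:\sigma(j)=i}t_j\le s_i$. Since the total sizes agree, equality holds for every $i$, and $\sigma$ is a wiring.

Now suppose that $\sigma$ is injective on $\bigcup\mathcal E$ and has a cover $C$ with $|C|<\kappa$. For each $E$, choose $j\in E$ with $\lambda(\sigma(j))\in C$ and a child $a_{\sigma(j),l}$ of $b_j$. Put
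$$S_E=\{h_E,g_j,b_j\}\cup T(\sigma(j),l),\qquad S=\{r,e\}\cup\{v_u:u\in C\}\cup\bigcup_{E\in\mathcal E}S_E.$$
The chosen chains are distinct, so $S$ is legal. However,
$$\Psi(S)=1+|\mathcal E|+|C|-\kappa\le|\mathcal E|\le\ell(S),$$
which contradicts (3).

*Proof of (c).* The true ballot makes $z$ the parent of every $b_j$, and in that statement rejects only the combination $z=0$, $b_j=1$. On every other issue it unconditionally approves only 0. Then $p$ is the only outcome with $\delta^*=0$. All new edges meet $z$, so the treewidth grows by at most one.

We determine the truthful winner by evaluating $F(s)-F(p)+\delta^*(s)$.

- Outcomes of positive penalty have positive value.
- A legal set containing $z$ consists of $z$ and some receiver issues, and has value $1-q(S)$. The unique minimum among these sets is $2-m$, attained by taking all receiver issues.
- A legal set without $z$ has value $\Psi(S)-q(S)\ge-\kappa-|A|-1$. This exceeds $2-m$, because $m=|O|+2|A|$ and $|O|\ge\kappa+4$.

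The truthful winner is therefore unique, and it has $\delta^*=1$. So a ballot is profitable exactly when it elects $p$. ∎

### 4.2 Hardness for a Single Manipulator

**Theorem 2.** *MAN-ALL and MAN-GAIN are $\Sigma_2^p$-complete for ballots of in-degree at most one, in each of the following cases:*

1. *Issues are binary and $P$ has treewidth at most two.*
2. *Issues have at most three alternatives and the global dependency graph of $P$ is a forest.*

*For MAN-GAIN, hardness holds even if the whole truthful election has treewidth at most three in the first case, and at most two in the second.*

*Proof.* Membership was noted in Section 2. Given a 3-CNF formula $\varphi(X,Y)$, it is $\Sigma_2^p$-complete to decide whether some assignment to $X$ has no satisfying extension (Stockmeyer, 1976; Wrathall, 1976). Let $\varphi$ have $\nu$ variables and $\mu$ clauses.

Let $H$ be the graph of the standard reduction to VERTEX COVER (Garey & Johnson, 1979). It has an edge between the two literals of each variable and a triangle for each clause. Each triangle vertex is also joined to the corresponding literal. Every vertex cover has at least $\nu+2\mu$ vertices. The covers of exactly this size contain one literal per variable, and the sets of literals that arise are precisely the satisfying assignments.

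We form a wiring instance with $U=V(H)$ and $\kappa=\nu+2\mu+1$. A *fresh* size is the smallest positive integer not yet used.

- For each edge of $H$ and each of its endpoints $u$, create a chain labelled $u$ and a receiver, both of the same fresh size. The two receivers of the edge form a member of $\mathcal E$.
- For each $x\in X$, create two chains, labelled $x$ and $\bar x$, and two receivers, all four of the same fresh size. One of these receivers forms a singleton member of $\mathcal E$.

There are equally many chains and receivers, and every chain needs at least one receiver. Hence the wirings are exactly the size-preserving bijections. The only freedom is, for each $x\in X$, whether the singleton's receiver goes to the chain labelled $x$ or to the one labelled $\bar x$. Wirings thus correspond to assignments to $X$.

The covers of a wiring are the vertex covers of $H$ that contain the chosen literals. So a wiring is safe exactly when its assignment has no satisfying extension. Lemma 3(a) and (b) give hardness of MAN-ALL, and Lemma 3(c) transfers it to MAN-GAIN. ∎

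The graph $H$ is recorded only in the sizes, and it is the manipulator who has to build it. This has a consequence that needs no complexity assumption.

**Corollary 1.** *For every graph $H$ with $t$ edges and no isolated vertices, there is a yes-instance of MAN-ALL with $m=O(t^3)$ binary issues and treewidth at most two, in which every ballot electing $p$ produces a global dependency graph with $H$ as a minor. In particular, there are yes-instances in which every such ballot raises the treewidth from two to $\Omega(m^{1/3})$.*

*Proof.* Use only the chains and receivers for the edges of $H$, with $\kappa=0$. Then $N=O(t)$ and $\sum_i s_i=O(t^2)$. The unique wiring is safe, so $p$ can be elected.

By the proof of Lemma 3(b), every successful ballot joins each $b_j$ to the chain of the same size. Contract each $v_u$ together with the guards and tokens of its chains. For each $E=\{j,j'\}$, the path $b_j,g_j,g_{j'},b_{j'}$ then supplies the corresponding edge of $H$. For the last statement, take $H$ to be a cubic expander, whose treewidth is $\Omega(t)$. ∎

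An organizer might refuse ballots that make the winners hard to compute. Manipulation remains hard under that policy.

**Theorem 3.** *Fix $w\ge4$, and allow only ballots of in-degree at most one that keep the treewidth of the election at most $w$. Then MAN-ALL is NP-complete and MAN-GAIN is NP-hard, even if issues are binary and $P$ has treewidth at most two.*

*Proof.* For membership of MAN-ALL, guess a ballot and a tree decomposition of width at most $w$. For each issue, remove the alternative chosen by $p$ and run winner determination. The ballot elects $p$ exactly when all these optima exceed the cost of $p$.

For hardness, we reduce from 3-PARTITION, which is NP-complete with unary input (Garey & Johnson, 1979). We are given $3k$ integers strictly between $T/4$ and $T/2$, with sum $kT$, and must split them into $k$ groups of sum $T$. Use these integers as receiver sizes, and create $k$ chains of size $T$ with distinct labels. Set $\mathcal E=\emptyset$ and $\kappa=0$. If no partition exists, Lemma 3(b) shows that no ballot elects $p$.

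If a partition exists, consider the ballot from the proof of Lemma 3(a). Along chain $i$, take the path of bags
$$\{y_{i,l-1},\ y_{i,l},\ a_{i,l},\ \pi(a_{i,l})\},\qquad 1\le l\le NT,$$
omitting $y_{i,0}$. Each receiver issue occupies consecutive bags. Continue the path with $\{y_{i,NT},v_{\lambda(i)}\}$ and $\{v_{\lambda(i)},r,e\}$, and attach it to a central bag $\{r,e\}$. Adding $z$ to all bags gives a tree decomposition of width four, so the ballot is allowed. Lemma 3(c) gives the result for MAN-GAIN. ∎

**Remark 1.** Theorems 2 and 3 also hold if dependency graphs must be acyclic. Set $q(r)=0$ and leave $z$ without a parent. The quotas then sum to $m-1$, the largest number of edges in an acyclic ballot, and the proofs are otherwise unchanged.

### 4.3 Generalizations to Coalitions and Higher In-Degrees

The construction survives when the manipulators are more numerous or more expressive.

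**Theorem 4.** *Fix $K,\Delta\ge1$. Deciding whether $K$ ballots of in-degree at most $\Delta$ can jointly make $p$ the unique winner is $\Sigma_2^p$-complete. This holds even if issues are binary, the ballots of $P$ have in-degree at most one, and $P$ has treewidth at most $\Delta+2$.*

*Proof.* Membership and the restriction to canonical ballots follow as before. There are now $K$ statements about each issue. Let $\operatorname{ext}(S)$ count the statements about issues outside $S$ that have a parent in $S$, so that the coalition's dissatisfaction is $K|S|+\operatorname{ext}(S)$. Let $\ell(S)$ count the pairs consisting of a statement about an issue of $S$ and one of its parents in $S$.

We modify the binary instance of Theorem 2.

- For each chain, add $K-1$ receivers of the same size that belong to no member of $\mathcal E$.
- Add a set $Z$ of $\Delta-1$ issues to $O$, and add their indicators to $\Psi$.
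- Require that a legal set meeting $Z\cup\{z\}$ be a singleton. Quadratic penalties enforce this, and the treewidth is at most $\Delta+2$.
- Take $N=(K\Delta+1)|O|+1$ and $M=K(\Delta+1)m+\kappa+1$, and replace $|S|$ by $K|S|$ in (2).

The nonzero quotas are
$$q(b_j)=Nt_j,\quad q(r)=K\Delta,\quad q(z)=K(m-1-|A|),\quad q(\zeta)=K(m-1)\ \text{ for }\zeta\in Z.$$
They sum to $K\Delta m$, the largest possible number of statement–parent pairs.

Suppose that the coalition elects $p$. The legal singletons force every issue $x$ to be a parent in exactly $q(x)$ statements. Then $\operatorname{ext}(S)\le q(S)-\ell(S)$, so (3) is still necessary. Moreover, every statement about a token has all of $Z$ among its parents, which leaves room for only one receiver issue.

By the sets in (4), $b_j$ is a parent in at most one statement about guards and in at most one statement about each token. These tokens lie in a single chain $\sigma(j)$. Fewer than $N$ pairs in total join a receiver issue to a statement about a non-token. Counting as in Lemma 3(b) gives
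$$t_j\le s_{\sigma(j)},\qquad \sum_{j:\sigma(j)=i}t_j=Ks_i.$$
Thus every chain gets at least $K$ receivers. There are exactly $K$ times as many receivers as chains, so each chain gets exactly $K$, all of its own size.

The receivers in $\bigcup\mathcal E$ have distinct sizes and therefore go to distinct chains. They define an assignment to $X$ as in Theorem 2. The last step of Lemma 3(b) shows that this assignment has no satisfying extension.

Conversely, given such an assignment, take the corresponding wiring and send the new receivers to the chains for which they were created. Every statement takes as parents all issues of $Z$ other than its own issue. In addition:

- the $K$ statements about a token take the $K$ receiver issues of its chain, one each;
- statements about $z$ take $r$;
- statements about issues of $Z$ take $z$ and $r$;
- all remaining statements take $z$.

All quotas are met. No statement has two parents in a legal set, so $\operatorname{ext}(S)=q(S)-\ell(S)$, and it remains to check (3). A nonempty legal set without $r$ has $\ell(S)=0<\Psi(S)$. In a legal set containing $r$, each $b_j$ is a parent in at most one statement about an issue of the set. The calculation in Lemma 3(a) then applies unchanged. ∎

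## 5 Conclusions and Further Work

Bounded treewidth makes the winners of CMS easy to compute, but it does not lower the worst-case complexity of manipulation. The way in which an organizer secures bounded treewidth also matters. For binary issues, prescribing the dependency graph makes manipulation polynomial, whereas capping its treewidth at four leaves it NP-hard.

For MAN-ALL with binary issues and unrestricted dependencies, only one value of the treewidth remains open. Treewidth zero is polynomial and treewidth two is $\Sigma_2^p$-complete, but we do not know the complexity on forests. Our reductions also use polynomially many voters and carefully tuned majorities. They do not settle the case of few voters, or that of typical elections.

## References

Amanatidis, G., Lampis, M., Markakis, E., & Papasotiropoulos, G. (2024). On the tractability landscape of the Conditional Minisum approval voting rule. arXiv:2412.09005.

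Barrot, N., & Lang, J. (2016). Conditional and sequential approval voting on combinatorial domains. In *IJCAI*.

Bartholdi, J. J., Tovey, C. A., & Trick, M. A. (1989). The computational difficulty of manipulating an election. *Social Choice and Welfare, 6*, 227–241.

Cygan, M., Fomin, F. V., Kowalik, Ł., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., & Saurabh, S. (2015). *Parameterized Algorithms*. Springer.

de Haan, R. (2017). Complexity results for manipulation, bribery and control of the Kemeny judgment aggregation procedure. In *AAMAS*.

Fitzsimmons, Z., Hemaspaandra, E., Hoover, A., & Narváez, D. E. (2019). Very hard electoral control problems. In *AAAI*.

Garey, M. R., & Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Markakis, E., & Papasotiropoulos, G. (2022). On the complexity of winner determination and strategic control in conditional approval voting. arXiv:2202.01660.

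Meir, R., Procaccia, A. D., Rosenschein, J. S., & Zohar, A. (2008). Complexity of strategic behavior in multi-winner elections. *Journal of Artificial Intelligence Research, 33*, 149–178.

Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science, 3*, 1–22.

Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science, 3*, 23–33.

Yang, Y. (2023). Complexity of manipulating and controlling approval-based multiwinner voting. arXiv:2302.11291.
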